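# Optimal Tests for the Tree-Likeness of Triplet and Quartet Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical clustering and phylogenetics often start from comparisons that describe how three or four objects are arranged in a tree. Before fitting a tree, one would like to know whether any tree explains them. Recently, it was shown that a full quartet system induced by a tree can be distinguished from one that is $\epsilon$-far from every tree with $O(\epsilon^{-1}\log\epsilon^{-1})$ adaptive or $O(\epsilon^{-4})$ non-adaptive queries. The only known lower bound is $\Omega(\epsilon^{-1})$, so the complexity was open in both models.

In this paper, we close both gaps, for triplets as well as quartets. The adaptive query complexity is $\Theta(\epsilon^{-1})$ and the non-adaptive one is $\Theta(\epsilon^{-4/3})$. Our testers have one-sided error, while our lower bounds allow two-sided error. On the structural side, we prove a sharp removal lemma: in an $\epsilon$-far system, an $\Omega(\epsilon^2)$ fraction of the sets of four objects (five for quartets) fit no tree. The starting point is an idea from comparison-based hierarchical clustering, namely that sums of comparisons reveal the sizes of subtrees.

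## 1 Introduction

In psychology, crowd-sourcing and evolutionary biology, the relative position of a few objects is often easier to obtain than a numerical similarity (Colonius and Schulze, 1981; Bandelt and Dress, 1986; Emamjomeh-Zadeh and Kempe, 2018). When the goal is a tree, two kinds of queries are standard.

**Triplet comparison**: Which two of the objects $a,b,c$ are merged first?

**Quartet comparison**: How does the tree divide the objects $a,b,c,d$ into two pairs?

Answers obtained separately need not fit a common tree. Since there are $\Theta(n^3)$ triplets and $\Theta(n^4)$ quartets on $n$ objects, checking all of them is rarely possible. Property testing (Goldreich et al., 1998) asks for less: accept if a tree explains all the answers, and reject if every tree contradicts an $\epsilon$ fraction of them. An *adaptive* tester sees each answer before choosing its next query. A *non-adaptive* tester submits a single batch, as in a survey.

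Chang et al. (2011) introduced this problem for quartets and gave a tester with $O(n^3/\epsilon)$ queries. Lin (2026) removed the dependence on $n$, leaving a logarithmic gap in the adaptive model and a polynomial gap in the non-adaptive one.

**Motivation for this work and our contributions.** The difficulty is to locate the inconsistencies of a system for which no tree is given. We use an observation of Mandal et al. (2023), made in their study of a revenue function for dendrograms. Their revenue weighs each comparison by a difference of two subtree sizes, and they show that, for consistent data, these sizes are determined by simple sums of comparisons. The sums still make sense for inconsistent data.

In Section 4, we treat the sums as subtree sizes and weigh each comparison by the amount by which they contradict it. The total weight is bounded by a count of local conflicts, which lets us organise the conflicts by scale. Section 5 turns this into a bound on the distance to the nearest tree and derives the removal lemma. Sections 6 and 7 give the testers and the matching lower bounds. Table 1 summarises the results.

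*Table 1: Number of queries needed to test tree-likeness, for large $n$. Earlier results concern quartets. Ours hold for both triplets and quartets.*

| Model | Chang et al. (2011) | Lin (2026) | This paper |
|---|---|---|---|
| Adaptive | $O(n^3/\epsilon)$ | $\Omega(\epsilon^{-1})$, $O(\epsilon^{-1}\log\epsilon^{-1})$ | $\Theta(\epsilon^{-1})$ |
| Non-adaptive | $O(n^3/\epsilon)$ | $\Omega(\epsilon^{-1})$, $O(\epsilon^{-4})$ | $\Theta(\epsilon^{-4/3})$ |

## 2 Related Work

Two lines of research are relevant here. One concerns the consistency of comparisons with a tree, and the other concerns local-to-global results for orders, clusterings and similarities.

A full quartet system comes from a tree exactly when all its restrictions to five objects do (Colonius and Schulze, 1981; Bandelt and Dress, 1986). For partial systems, local consistency says little about global consistency (Alon et al., 2014). The closest work to ours is Lin (2026), whose tester learns a tree on $O(1/\epsilon)$ sampled objects and then verifies it. Learning this tree costs the logarithmic factor, and querying the whole sample in advance costs $O(\epsilon^{-4})$. One can also deduce from that work that an $\epsilon$-far system has an $\Omega(\epsilon^4)$ fraction of inconsistent five-sets. Our testers never learn a tree, and we improve the last exponent to the optimal value 2. Recovering a latent tree from noisy comparisons (Emamjomeh-Zadeh and Kempe, 2018; Mandal et al., 2023; Arvanitakis et al., 2026) is a different task, since there the tree is assumed to exist.

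For tournaments, the relation between scores and cyclic triangles goes back to Kendall and Babington Smith (1940). Fox and Sudakov (2008) proved that a tournament that is $\epsilon$-far from transitive has $\Omega(\epsilon^2n^3)$ cyclic triangles, and our removal lemma is the analogue for trees. For numerical similarities, Chatterjee and Sloman (2021) showed that small average hyperbolicity implies closeness to a tree, and Yim (2026) obtained a square-root bound. These two results measure errors in similarity values and not in comparisons. The exponent $4/3$ appears in Goldreich and Ron (2011), who determined, up to logarithmic factors, the adaptive and non-adaptive complexity of testing whether a graph is a disjoint union of cliques.

We also borrow from the literature on pivoting. The charging scheme in Theorem 3 is that of Ailon et al. (2008), and Ailon and Charikar (2005) used pivots to fit ultrametrics. Ailon and Mohri (2008) showed that QuickSort remains efficient on non-transitive inputs, and Lemma 9 is a variant of this fact. All proofs below are self-contained, apart from standard probabilistic inequalities.

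## 3 Preliminaries

The objects are $[n]=\{1,\dots,n\}$. A hierarchy $H$ is a rooted binary tree with leaf set $[n]$, and $|H(x\vee a)|$ is the number of leaves of the smallest subtree containing $x$ and $a$. We write $t_+=\max(t,0)$. All implicit constants are absolute, and we have not tried to optimise them.

### 3.1 Triplet and Quartet Systems

A *triplet system* assigns to each set $\{a,b,c\}$ one of $ab|c$, $ac|b$, $bc|a$. A hierarchy displays $ab|c$ if some subtree contains $a$ and $b$ but not $c$. A *quartet system* assigns to each set $\{a,b,c,d\}$ one of $ab|cd$, $ac|bd$, $ad|bc$. An unrooted tree with internal degrees three displays $ab|cd$ if some edge separates $a,b$ from $c,d$.

We treat both cases together. A system $\mathcal S$ has arity $r\in\{3,4\}$, and $n\ge r+1$. Let $\mathrm{dist}(\mathcal S)$ be the minimum, over all trees of the appropriate kind, of the fraction of the $\binom nr$ entries that are not displayed. The system is *tree-like* if $\mathrm{dist}(\mathcal S)=0$ and *$\epsilon$-far* if $\mathrm{dist}(\mathcal S)\ge\epsilon$. A *conflict* is a set of $r+1$ objects on which $\mathcal S$ is not tree-like, and $\mathrm{conf}(\mathcal S)$ is the fraction of $(r+1)$-sets that are conflicts.

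A *tester* is given $n$ and $\epsilon$ and queries entries of $\mathcal S$. With probability at least $2/3$, it must accept if $\mathcal S$ is tree-like and reject if $\mathcal S$ is $\epsilon$-far. It has *one-sided error* if it always accepts tree-like systems.

### 3.2 Additive Similarities

Read $xa|b$ as saying that $x$ is more similar to $a$ than to $b$. In the revenue of Mandal et al. (2023), this comparison earns $|H(x\vee b)|-|H(x\vee a)|$. They show that the total is the negative of Dasgupta's (2016) cost for the additive similarity AddS3 of Perrot et al. (2020). For a triplet system, $s^{AddS3}_{xa}$ receives $2$ from each $b$ with $xa|b$ and $-1$ from every other $b\ne x,a$. They also show that, if $H$ displays the whole system, then

$$s^{AddS3}_{xa}=2n+2-3\,|H(x\vee a)|. \tag{1}$$

## 4 Comparison-based Subtree Sizes

We first study the comparisons seen from one fixed point of view.

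**Triplet comparisons.** An *anchor* is an object $x$. Its *link* is the following relation on $V=[n]\setminus\{x\}$:

$$a\prec b\ \text{ if } xa|b,\qquad\qquad a\sim b\ \text{ if } ab|x \text{ or } a=b .$$

**Quartet comparisons.** For an object $o$, let $\mathcal S^o$ be the triplet system on $[n]\setminus\{o\}$ that contains $ab|c$ when $\mathcal S$ contains $ab|co$. An *anchor* is a pair $(o,x)$ of distinct objects, and its *link* is the link of $x$ in $\mathcal S^o$. Exchanging $o$ and $x$ reverses the link.

In both cases, exactly one of $a\prec b$, $a\sim b$, $b\prec a$ holds, and one query reveals which. We write $a\preceq b$ if $a\prec b$ or $a\sim b$. Such a relation is a *ranking* if $\preceq$ is transitive. Equivalently, it has no *cyclic triple*, that is, no three objects with $a\prec b\preceq c\preceq a$.

The links of a tree-like system are rankings, since they order the objects $a$ by $|H(x\vee a)|$. Hence a cyclic triple together with its anchor is a conflict. For a link $R$, let $\mathrm{dist}(R)$ be the smallest fraction of the $\binom{|V|}2$ pairs on which $R$ differs from a ranking.

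**Connection with the revenue.** Fix a link and a set $S\subseteq V$, and let $\mathrm{cyc}(S)$ be the number of cyclic triples in $S$. For $a\in S$, define

$$h(a)=|\{w\in S: w\preceq a\}|,\qquad \ell(a)=|\{w\in S: w\prec a\}| .$$

For $S=V$, every triplet system satisfies $s^{AddS3}_{xa}=2n+2-3(h(a)+1)$. Thus $h(a)+1$ is the size that (1) predicts for the subtree at $x\vee a$. Similarly, $\ell(a)+1$ is the predicted size of its child containing $x$.

In a tree, $a\prec b$ forces $h(a)\le\ell(b)$, and tied objects have equal values of $h$ and of $\ell$. As in the revenue, we weigh each comparison by a difference of sizes:

$$\mathrm{Loss}(S)=\sum_{a\prec b}\big(h(a)-\ell(b)\big)_+\;+\sum_{\{a,b\}:\,a\sim b}\Big(|h(a)-h(b)|+|\ell(a)-\ell(b)|\Big), \tag{2}$$

where $a$ and $b$ range over $S$.

A *cut* of $S$ is a partition into three possibly empty sets $L,M,U$. It asserts that all of $M$ is tied, and that objects in different parts are strictly ordered as $L,M,U$. It asserts nothing inside $L$ or inside $U$.

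**Proposition 1.** *Every non-empty $S\subseteq V$ satisfies $\mathrm{Loss}(S)\le6\,\mathrm{cyc}(S)$. Moreover, $S$ has a cut with $|L|,|U|\le0.98|S|$ that contradicts the link on at most $60\,\mathrm{cyc}(S)/|S|$ pairs.*

*Proof idea (details in appendix).* Only objects that form a cyclic triple with $a,b$ can make the term of $a,b$ in (2) positive. If we cut at a threshold on the predicted sizes, then this term bounds the length of the set of thresholds that get the pair wrong. A suitable threshold near $|S|/2$ gives the cut. ∎

Applying the proposition recursively sorts the cyclic triples by scale. Let $\lambda_j=0.98^j$ for $j\ge0$. We say that $w\in V$ *breaks* a triple unless, in the link, $w$ is strictly before all three of its objects or strictly after all three.

**Theorem 2.** *Let $R$ be a link on $N\ge3$ objects. There are sets $\mathcal B_j\subseteq V^3$, of densities $\beta_j=|\mathcal B_j|/N^3$, such that*

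$$\mathrm{dist}(R)\le63\sum_{j\ge0}\frac{\beta_j}{\lambda_j}$$

*and the following hold.*

*(a) The entries of each element of $\mathcal B_j$ form a cyclic triple.*

*(b) Fixing any two coordinates leaves at most $\lambda_jN$ elements of $\mathcal B_j$, and fixing any one leaves at most $\lambda_j^2N^2$. In particular, $\beta_j\le\lambda_j^2$.*

*(c) Each element of $\mathcal B_j$ is broken by at most $10^5\lambda_j^{2/3}N$ objects.*

*Proof idea (details in appendix).* The recursion produces a ranking. We collect the cyclic triples inside the recursion sets of size about $\lambda_jN$, which gives (a) and (b). For (c), we discard the triples containing an object on which the ranking makes many errors. This loses at most a constant factor in the bound. ∎

## 5 From Local Conflicts to a Global Hierarchy

Theorem 2 treats each anchor separately, and the rankings found for different anchors need not come from one tree. The next result shows that reconciling them costs only a constant factor.

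**Theorem 3.** *Let $\bar d$ be the average of $\mathrm{dist}(R)$ over the links $R$ of all anchors. Then $\mathrm{dist}(\mathcal S)\le12\,\bar d$ for triplet systems and $\mathrm{dist}(\mathcal S)\le78\,\bar d$ for quartet systems.*

*Proof idea (details in appendix).* Choose a random object $x$, attach the tie classes of its ranking along the path from $x$ to the root, and recurse inside each class. Every error can be charged to a triple on which some ranking disagrees with $\mathcal S$, and each such triple receives at most four charges in expectation. Quartets reduce to triplets by choosing a random root. ∎

Fix the sets of Theorem 2 for every anchor, and let $\bar\beta_j$ be the average of $\beta_j$ over anchors. With $A=5000>78\cdot63$, Theorems 2 and 3 give the inequality behind all our upper bounds:

$$\mathrm{dist}(\mathcal S)\le A\sum_{j\ge0}\frac{\bar\beta_j}{\lambda_j},\qquad\text{where }\ \bar\beta_j\le\lambda_j^2 . \tag{3}$$

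### 5.1 A Sharp Removal Lemma

**Corollary 4.** *Every triplet or quartet system satisfies $\mathrm{dist}(\mathcal S)\le100A\sqrt{\mathrm{conf}(\mathcal S)}$.*

*Proof.* Let $\kappa=\mathrm{conf}(\mathcal S)$. A uniform anchor and three distinct uniform objects of its link form a uniform $(r+1)$-set. Hence $\bar\beta_j\le\kappa$ by Theorem 2(a). If $\kappa=0$, the claim follows from (3). Otherwise, summing two geometric series gives

$$\sum_j\frac{\bar\beta_j}{\lambda_j}\le\sum_{\lambda_j\ge\sqrt\kappa}\frac{\kappa}{\lambda_j}+\sum_{\lambda_j<\sqrt\kappa}\lambda_j\le50\sqrt\kappa+50\sqrt\kappa .\qquad∎$$

It follows that inspecting $O(\epsilon^{-2})$ independent random $(r+1)$-sets is a valid tester. Theorem 6(iii) below shows that this analysis is tight. To do better, a tester has to use each query in many candidate conflicts.

## 6 Comparison-based Algorithms for Testing Tree-Likeness

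The triples of $\mathcal B_j$ lie inside sets of relative size about $\lambda_j$. A sample needs about $\lambda_j^{-2/3}$ objects before three of them are likely to fall in one such set. We therefore put

$$m_j=\lfloor\lambda_j^{-2/3}\rfloor,\qquad k_j=\lfloor m_j/(2\cdot10^5)\rfloor,\qquad t_j=\lceil512A\lambda_j/\epsilon\rceil .$$

---

**LinkTest (non-adaptive or adaptive)**

**Given.** Query access to $\mathcal S$, and $\epsilon\in(0,1)$. For each $j$ with $\lambda_j\ge\epsilon/(100A)$, run $t_j$ independent trials of Steps 1–3.

**Step 1.** Draw a uniform anchor and $3m_j$ independent uniform *probes* from the set $V$ of its link. Start with the single *bin* $V$.

**Step 2** (adaptive version only)**.** Draw $k_j$ independent uniform *pivots* from $V$ and process them in order. If the pivot $p$ lies in a bin $C$, replace $C$ by the bins $\{a\in C:a\prec p\}$ and $\{a\in C:p\prec a\}$. Otherwise do nothing.

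**Step 3.** Query every pair of probes that lie in a common bin.

**Output.** Reject if, in some trial, three probes in a common bin form a cyclic triple. Otherwise accept.

---

In Step 2, only the bins of the probes and of the unprocessed pivots are tracked. Processing $p$ costs one query for each of them that shares its bin.

**Theorem 5.** *For triplet and quartet systems, and for all $n$ and $\epsilon$, tree-likeness has a one-sided non-adaptive tester with $O(\epsilon^{-4/3})$ queries and a one-sided adaptive tester with $O(\epsilon^{-1})$ queries.*

*Proof idea (details in appendix).* By a second moment argument and Theorem 2(b), the probes contain a triple of $\mathcal B_j$ with probability $\Omega(\beta_j/\lambda_j^2)$. By Theorem 2(c), this triple survives the pivots with probability at least $1/2$. Inequality (3) then shows that some trial is likely to reject. A trial costs $O(m_j^2)$ queries without pivots, and $O(m_j\log(2m_j))$ in expectation with them. ∎

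**Remark on the failure probability.** Repeating the adaptive tester gives failure probability $\delta$ with $O(\epsilon^{-1}\log(1/\delta))$ queries. This matches, in both parameters, the $\Omega(\epsilon^{-1}\log(1/\delta))$ lower bound that Lin (2026) proves for quartets when $\epsilon,\delta\le1/4$ and $n$ is large.

## 7 Lower Bounds

We now show that Corollary 4 and Theorem 5 are optimal. For quartets, part (i) below is due to Lin (2026). We include the standard argument so as to cover triplets.

**Theorem 6.** *Let $r\in\{3,4\}$ and $0<\epsilon\le1/500$, and let $n$ be sufficiently large in terms of $\epsilon$.*

*(i) Every tester needs $\Omega(\epsilon^{-1})$ queries.*

*(ii) Every non-adaptive tester needs $\Omega(\epsilon^{-4/3})$ queries, even with two-sided error.*

*(iii) Some $\epsilon$-far system has $\mathrm{conf}(\mathcal S)=O(\epsilon^2)$.*

*Proof idea (details in appendix).* Place the objects at random points of $[0,1]$, which defines a caterpillar tree. Then decide the order of each pair at distance $O(\epsilon)$ by a coin. The resulting system is $\epsilon$-far, but every conflict needs three nearby points. With $o(\epsilon^{-4/3})$ queries, the nearby queried pairs are likely to form well-separated stars. Reflecting the leaves of these stars about their centres preserves volume and produces a linear order with the same answers. ∎

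## 8 Conclusion

We determined the query complexity of testing whether triplet or quartet comparisons come from a tree. It is $\Theta(\epsilon^{-1})$ with adaptive queries and $\Theta(\epsilon^{-4/3})$ with a single batch, whereas checking independent small sets requires $\Theta(\epsilon^{-2})$. All three upper bounds follow from one inequality, which we obtained by using additive scores as subtree sizes on data that need not fit any tree.

Two questions remain: (i) Do the same bounds hold for non-binary trees, where a comparison may be unresolved? (ii) How many queries are needed with a fixed number of adaptive rounds?

## A Proof of Proposition 1

Let $s=|S|$, and let $c(a,b)$ be the number of cyclic triples in $S$ that contain $a$ and $b$. Summing over unordered pairs gives $\sum c(a,b)=3\,\mathrm{cyc}(S)$.

**The loss.** Suppose $a\prec b$. An object $w$ counted by $h(a)$ but not by $\ell(b)$ satisfies $a\prec b\preceq w\preceq a$. Hence $(h(a)-\ell(b))_+\le c(a,b)$.

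Suppose $a\sim b$. Unless $\{a,b,w\}$ is a cyclic triple, $w$ compares in the same way with $a$ and with $b$. Hence $|h(a)-h(b)|$ and $|\ell(a)-\ell(b)|$ are each at most $c(a,b)$. Summing over pairs gives $\mathrm{Loss}(S)\le6\,\mathrm{cyc}(S)$.

**The cut.** If $\mathrm{cyc}(S)\ge s^3/120$, take $M=S$. This cut contradicts at most $s^2/2\le60\,\mathrm{cyc}(S)/s$ pairs. From now on, assume that $\mathrm{cyc}(S)<s^3/120$. For a real threshold $\theta$, define

$$L=\{a:h(a)<\theta\},\qquad M=\{a:\ell(a)\le\theta\le h(a)\},\qquad U=\{a:\ell(a)>\theta\}.$$

These sets partition $S$ because $\ell(a)<h(a)$. Let $\mathrm{err}(\theta)$ be the number of pairs that this cut contradicts.

A pair $a\prec b$ is contradicted only if $a\notin L$ and $b\notin U$, that is, only if $\ell(b)\le\theta\le h(a)$. A pair $a\sim b$ is contradicted only if $a$ and $b$ lie in different parts. Then $\theta$ lies between $h(a)$ and $h(b)$, or between $\ell(a)$ and $\ell(b)$. Therefore

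$$\int\mathrm{err}(\theta)\,d\theta\le\mathrm{Loss}(S)\le6\,\mathrm{cyc}(S),$$

and some $\theta\in[0.45s,0.55s]$ has $\mathrm{err}(\theta)\le60\,\mathrm{cyc}(S)/s$. Fix this $\theta$.

**Balance.** Consider an element of $L^3$. Either its entries form a cyclic triple, or one of its entries $a$ satisfies $w\preceq a$ for both other entries $w$. Hence

$$|L|^3\le6\,\mathrm{cyc}(S)+3\sum_{a\in L}h(a)^2<\frac{s^3}{20}+3|L|(0.55s)^2 .$$

So $y=|L|/s$ satisfies $y^3-0.9075\,y<0.05$. The left side is increasing for $y\ge0.55$ and exceeds $0.051$ at $y=0.98$. Thus $|L|\le0.98s$.

Every $a\in U$ has $|\{w\in S:a\preceq w\}|=s-\ell(a)<0.55s$. The same argument with the order reversed gives $|U|\le0.98s$. ∎

## B Proof of Theorem 2

Apply Proposition 1 to $V$, and then recursively to $L$ and $U$ whenever they are non-empty. Call the sets to which it is applied *cells*. Each pair of objects is decided by exactly one cut, and together the cuts define a ranking $W$. By induction along the recursion, every cell $S$ has the following property:

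$$\text{in }W\text{, each }w\notin S\text{ is strictly before all of }S\text{ or strictly after all of }S. \tag{4}$$

A cell has *level* $j$ if $\lambda_{j+1}N<|S|\le\lambda_jN$. Any two cells are nested or disjoint, and the size shrinks by a factor of $0.98$ or less at each step. Hence distinct cells of the same level are disjoint.

Let $\mathcal A_j\subseteq V^3$ consist of all orderings of the cyclic triples that lie inside a cell of level $j$, and let $\alpha_j=|\mathcal A_j|/N^3$. The set $\mathcal A_j$ satisfies (a) and (b), and so does each of its subsets.

Let $e(a)$ be the fraction of $w\in V$ for which $W$ and $R$ differ on the pair $a,w$. Let $\eta$ be the average of $e(a)$ over $V$. By Proposition 1,

$$\eta\le\frac2{N^2}\sum_{\text{cells }S}\frac{60\,\mathrm{cyc}(S)}{|S|}\le\frac{120}{N^2}\sum_j\frac{\alpha_jN^3/6}{0.98\,\lambda_jN}\le21\sum_j\frac{\alpha_j}{\lambda_j}. \tag{5}$$

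Set $B=2\cdot10^4$. Let $\mathcal B_j$ consist of the elements of $\mathcal A_j$ all of whose entries $a$ satisfy $e(a)\le B\lambda_j^{2/3}$. By Markov's inequality, at most a fraction $\eta/(B\lambda_j^{2/3})$ of the objects violate this condition. Property (b) for $\mathcal A_j$ then gives

$$\alpha_j-\beta_j\le3\lambda_j^2\cdot\frac{\eta}{B\lambda_j^{2/3}} .$$

Since $\sum_j\lambda_j^{1/3}=1/(1-0.98^{1/3})\le150$, we obtain

$$21\sum_j\frac{\alpha_j-\beta_j}{\lambda_j}\le\frac{63\cdot150}{B}\,\eta\le\frac\eta2 .$$

Together with (5), this yields $\eta\le42\sum_j\beta_j/\lambda_j$. The stated inequality follows because $\mathrm{dist}(R)\le\frac N{N-1}\eta\le\frac32\eta$.

It remains to prove (c). Let $(a,b,c)\in\mathcal B_j$ lie in the cell $S$ of level $j$. By (4), an object $w$ can break this triple only if $w\in S$, or if $W$ and $R$ differ on one of the three pairs that join $w$ to the triple. The fraction of such $w$ is at most $\lambda_j+3B\lambda_j^{2/3}\le10^5\lambda_j^{2/3}$. ∎

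## C Proof of Theorem 3

We start with a lemma for triplet systems. Suppose that each object $x$ is given a ranking $\preceq_x$ of $[n]\setminus\{x\}$. Call a set of three objects *faulty* if, for at least one of its members $x$, the ranking $\preceq_x$ differs from the link of $x$ on the other two. Thus, on a triple that is not faulty, the four statements $ab|c$, $\;b\prec_a c$, $\;a\prec_b c$ and $a\sim_c b$ are equivalent.

**Lemma 7.** *If there are $F$ faulty triples, then some hierarchy displays all but at most $4F$ entries of $\mathcal S$.*

*Proof.* We build a random hierarchy on a set $S$, starting with $S=[n]$. If $|S|=1$, return a leaf. Otherwise choose a uniform $x\in S$, and let $C_1\prec_x\dots\prec_xC_k$ be the tie classes of $S\setminus\{x\}$. Recursively build a hierarchy $H_i$ on each $C_i$, and return $(\cdots((x,H_1),H_2),\dots,H_k)$.

A triple in $S$ is *settled* by this call if it is not contained in a single class $C_i$. Every triple is settled exactly once. A triple that contains $x$ and is not faulty is displayed correctly. A settled triple $\{a,b,c\}$ that does not contain $x$ is displayed as $ab|c$ whenever

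$$a,b\prec_xc\qquad\text{or}\qquad c\prec_xa\sim_xb. \tag{6}$$

Say that an object $v$ *separates* a triple $\tau\not\ni v$ if the members of $\tau$ are not all tied under $\preceq_v$.

*Claim.* Suppose that $\{a,b,c\}$ is not faulty and is settled incorrectly by the choice of $x$. Then, for some $v\in\{a,b,c\}$, the triple $\{x,a,b,c\}\setminus\{v\}$ is faulty and is separated by $v$.

To prove the claim, let the entry of $\mathcal S$ be $ab|c$, so that $b\prec_ac$, $\;a\prec_bc$ and $a\sim_cb$. Then $a$ separates $\{x,b,c\}$ and $b$ separates $\{x,a,c\}$. We may therefore assume that neither of these two triples is faulty. There are three possible positions for $x$ in $\preceq_c$.

- If $x\sim_ca\sim_cb$, then $xa|c$ and $xb|c$, so $a,b\prec_xc$. By (6), the triple is displayed correctly, a contradiction.
- If $a\sim_cb\prec_cx$, then $ca|x$ and $cb|x$, so $a\sim_xc\sim_xb$. The triple is not settled, a contradiction.
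- If $x\prec_ca\sim_cb$, then $cx|a$ and $cx|b$, so $c\prec_xa,b$. As the triple is displayed incorrectly, (6) gives $a\not\sim_xb$. On the other hand, $cx|a$ gives $c\sim_ax$, and with $b\prec_ac$ this gives $b\prec_ax$. Hence $\{x,a,b\}$ is faulty, and it is separated by $c$.

This proves the claim.

For a faulty triple $\tau\subseteq S$, let $g(\tau,S)$ be the number of objects of $S\setminus\tau$ that separate it. Given $x$, the pair $(\tau,v)$ supplied by the claim determines $\{a,b,c\}$. So the number of non-faulty triples that the call settles incorrectly is at most the sum of $g(\tau,S)$ over the faulty $\tau\subseteq S$ that contain $x$. Conditionally on the past, the expectation of this sum is

$$\sum_{\text{faulty }\tau\subseteq S}\frac{3\,g(\tau,S)}{|S|}.$$

The call settles $\tau$ with probability $(3+g(\tau,S))/|S|$. Hence the expression above is at most three times the expected number of faulty triples that the call settles. Summing over all calls, the expected number of non-faulty triples displayed incorrectly is at most $3F$. The faulty triples add at most $F$. ∎

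*Proof of Theorem 3.* For a triplet system, let $\preceq_x$ be a ranking nearest to the link of $x$. Then $F\le n\binom{n-1}2\bar d=3\binom n3\bar d$, and Lemma 7 gives $\mathrm{dist}(\mathcal S)\le12\bar d$.

For a quartet system, we need one observation. *If $\mathcal S$ agrees with a five-leaf tree on exactly four of its five quartets, then three of these leaves form a cyclic triple in the link of the other two.* To see this, name the leaves so that the two pairs of sibling leaves are $\{1,2\}$ and $\{4,5\}$. By symmetry, the exceptional quartet is $\{1,2,4,5\}$ or $\{1,2,3,4\}$. In the first case, the link of $(o,x)=(5,1)$ has $2\prec3\prec4$ but not $2\prec4$. In the second case, the link of $(2,1)$ has $3\sim5\sim4$ but not $3\sim4$. Both triples are cyclic.

For each object $o$, take an optimal hierarchy for $\mathcal S^o$ and attach $o$ to its root. This gives an unrooted tree $T_o$. By the triplet case, $\mathbb E_o\,\mathrm{dist}(\mathcal S^o)\le12\bar d$. Choose $o$ and a four-set $Y$ uniformly and independently.

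Conditionally on $o\in Y$, the tree $T_o$ is wrong on $Y$ with probability at most $12\bar d$.

Now condition on $o\notin Y$. If $T_o$ is wrong on $Y$, then either it is wrong on one of the four other quartets of $Y\cup\{o\}$, or the observation applies. The first event has probability at most $4\cdot12\bar d$. For the second, note that a cyclic triple contains a pair on which the link differs from its nearest ranking. So a uniform triple in the link of a uniform anchor is cyclic with probability at most $3\bar d$. The set $Y\cup\{o\}$ is uniform and contains ten anchors up to reversal. Hence the second event has probability at most $30\bar d$.

Therefore some $T_o$ is wrong on at most a fraction $78\bar d$ of the quartets. ∎

## D Proof of Theorem 5

We first bound the success probability and the cost of one trial. In both lemmas, we fix the anchor and the level $j$, and we drop the index $j$.

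**Lemma 8.** *In either version of LinkTest, a trial finds a cyclic triple with probability at least $\beta/(128\lambda^2)$.*

*Proof.* We may assume that $\beta>0$. Divide the probes into three groups $(a_i)$, $(b_i)$, $(c_i)$ of size $m$. Let $X$ count the index triples $(i_1,i_2,i_3)$ with $(a_{i_1},b_{i_2},c_{i_3})\in\mathcal B$. Then $\mathbb EX=m^3\beta$.

Classify the pairs of index triples by the number of coordinates in which they differ. Theorem 2(b) and $m\le\lambda^{-2/3}$ give

$$\mathbb EX^2\le\mathbb EX\cdot\big(1+3m\lambda+3m^2\lambda^2+m^3\lambda^2\big)\le8\,\mathbb EX .$$

Since $m\ge\lambda^{-2/3}/2$, it follows that

$$\mathbb P(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{m^3\beta}8\ge\frac{\beta}{64\lambda^2}.$$

This proves the non-adaptive case. In the adaptive case, condition on probes with $X>0$ and fix one triple of $\mathcal B$ among them. The pivots are independent of the probes. By Theorem 2(c), the probability that some pivot breaks this triple is at most $k\cdot10^5\lambda^{2/3}\le1/2$. If no pivot breaks it, its three objects remain in a common bin throughout Step 2, and Step 3 finds them. ∎

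**Lemma 9.** *For every link, an adaptive trial makes $O(m\log(2m))$ queries in expectation.*

*Proof.* Write $\mu(C)=|C|/|V|$. Let $\pi_i=\mathbb E\sum_C\mu(C)^2$, where the sum is over the bins after $i$ pivots. This is the probability that two fresh uniform objects $a,b$ lie in a common bin at that time.

Let $p$ be the next pivot. Then $\pi_i-\pi_{i+1}$ is the probability that $a,b,p$ lie in a common bin and that $p$ is neither strictly before both $a,b$ nor strictly after both. Among any three objects, at most one is strictly before both others, and at most one is strictly after both. By the symmetry of $a,b,p$, followed by the Cauchy–Schwarz and Jensen inequalities,

$$\pi_i-\pi_{i+1}\ge\frac13\,\mathbb E\sum_C\mu(C)^3\ge\frac13\,\mathbb E\Big(\sum_C\mu(C)^2\Big)^2\ge\frac{\pi_i^2}3 .$$

We have $\pi_0=1$, and $t-t^2/3$ is increasing on $[0,1]$. Induction gives $\pi_i\le3/(i+3)$.

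Pivot number $i+1$ is compared with a given probe or later pivot with probability at most $\pi_i$. Hence the expected number of queries is at most

$$(k+3m)\sum_{i<k}\pi_i+\binom{3m}2\pi_k .$$

This is $O(m\log(2m))$, because $k\le m$ and $k+3\ge m/(2\cdot10^5)$. ∎

*Proof of Theorem 5.* The links of a tree-like system have no cyclic triple, so LinkTest always accepts such a system.

Let $\mathcal S$ be $\epsilon$-far, and let $J$ be the set of levels with $\lambda_j\ge\epsilon/(100A)$. The other levels satisfy

$$\sum_{j\notin J}\frac{\bar\beta_j}{\lambda_j}\le\sum_{j\notin J}\lambda_j\le\frac{50\,\epsilon}{100A}=\frac{\epsilon}{2A}.$$

By (3), we therefore have $\sum_{j\in J}\bar\beta_j/\lambda_j\ge\epsilon/(2A)$. The trials are independent. By Lemma 8, averaged over the anchor, the probability of acceptance is at most

$$\exp\Big(-\sum_{j\in J}\frac{t_j\,\bar\beta_j}{128\lambda_j^2}\Big)\le\exp\Big(-\frac{4A}\epsilon\sum_{j\in J}\frac{\bar\beta_j}{\lambda_j}\Big)\le e^{-2}<\frac16 .$$

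For $j\in J$, we have $t_j=O(\lambda_j/\epsilon)$. The number of queries of the non-adaptive version is thus

$$\sum_{j\in J}O(t_jm_j^2)=O\Big(\frac1\epsilon\sum_{j\in J}\lambda_j^{-1/3}\Big)=O(\epsilon^{-4/3}).$$

By Lemma 9, the expected number of queries of the adaptive version is

$$\sum_{j\in J}O\big(t_jm_j\log(2m_j)\big)=O\Big(\frac1\epsilon\sum_{j\ge0}(j+1)\lambda_j^{1/3}\Big)\le\frac{K}{\epsilon}$$

for an absolute constant $K$ and every input. Stop and accept as soon as the number of queries would exceed $6K/\epsilon$. By Markov's inequality, this adds at most $1/6$ to the probability of acceptance, which remains below $1/3$. ∎

## E Proof of Theorem 6

Throughout this section, $\epsilon$ is fixed and $o(1)$ refers to $n\to\infty$. There are at most $(2n)^n$ trees of either kind on $[n]$.

A tournament on $[n]$ defines a system as follows. If it is transitive on an $r$-set, with order $a_1,\dots,a_r$, then the entry is $a_1a_2|a_3$ or $a_1a_2|a_3a_4$. Otherwise, the entry takes a default value fixed in advance. On any set where the tournament is transitive, this system is displayed by a caterpillar tree.

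Let $\omega=50\epsilon\le1/10$, and draw $u_1,\dots,u_n$ independently and uniformly from $[0,1]$. Call a pair $\{a,b\}$ *short* if $|u_a-u_b|<\omega$. We define two random tournaments.

- The tournament $\mathsf Y$ orders the objects by increasing $u$. Its system is tree-like.
- The tournament $\mathsf N$ is obtained from $\mathsf Y$ by tossing an independent fair coin for each pair, and reversing the short pairs whose coin shows heads.

**Lemma 10.** *With probability $1-o(1)$, the system of $\mathsf N$ is $\epsilon$-far.*

*Proof.* Let $C=\{c:u_c<0.3\}$ and $D=\{d:u_d>0.7\}$. Let $P$ be the set of short pairs with both positions in $[0.4,0.6]$. A pair belongs to $P$ with probability $0.4\omega-\omega^2\ge0.3\omega$. By Chebyshev's inequality, with probability $1-o(1)$ we have $|C|,|D|\ge n/4$ and $|P|\ge\omega n^2/8$. Fix such a $u$, and fix a tree $T$.

To each $\{a,b\}\in P$, associate the sets $\{c,a,b\}$ with $c\in C$ if $r=3$, and the sets $\{c,a,b,d\}$ with $c\in C$ and $d\in D$ if $r=4$. There are at least $(n/4)^{r-2}$ such sets, and different pairs have disjoint families.

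In each of these sets, $\{a,b\}$ is the only short pair. Its coin decides between $ca|b$ and $cb|a$, or between $ca|bd$ and $cb|ad$. So, for at least one outcome of the coin, $T$ is wrong on at least half of the family.

By Hoeffding's inequality, this happens for at least $|P|/4$ pairs, except with probability $e^{-|P|/8}$. Since $(2n)^ne^{-\omega n^2/64}=o(1)$, it happens for all trees at once with probability $1-o(1)$. In that case, the number of entries on which any tree is wrong is at least

$$\frac{\omega n^2}{64}\Big(\frac n4\Big)^{r-2}\ge\frac{3\omega}{128}\binom nr\ge\epsilon\binom nr .\qquad∎$$

**Lemma 11.** *Let $G$ be a graph on $[n]$ with $m\ge1$ edges. The total variation distance between the restrictions of $\mathsf Y$ and $\mathsf N$ to the edges of $G$ is at most $50\,m^{3/2}\omega^2$.*

*Proof.* For each edge of $G$, call an endpoint of larger degree its *head* and the other endpoint its *tail*, with ties broken in a fixed way. If $b$ is the tail of $t$ edges, then their heads all have degree at least $t$. Hence $t\le\sqrt{2m}$.

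Call $u$ *regular* if every short edge of $G$, with tail $b$ and head $a$, satisfies both of the following:

1. $u_a\in[\omega,1-\omega]$;
2. $|u_c-u_a|\ge4\omega$ for every neighbour $c\ne a$ of $b$.

A given edge is short and violates the first condition with probability at most $4\omega^2$. A given choice of $(b,a,c)$ has a short edge $\{a,b\}$ and violates the second condition with probability at most $2\omega\cdot8\omega$. There are at most $\sum_b\sqrt{2m}\deg(b)=2m\sqrt{2m}$ such choices. Therefore

$$\mathbb P(u\text{ is not regular})\le4m\omega^2+32\sqrt2\,m^{3/2}\omega^2\le50\,m^{3/2}\omega^2. \tag{7}$$

Fix the coins, and let $u$ be regular. By the second condition, the tail of a short edge lies on no other short edge. Define $v=\phi(u)$ as follows. If $b$ is the tail of a short edge with head $a$, and the coin reverses this edge, set $v_b=2u_a-u_b$. For all other objects, set $v_b=u_b$.

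The first condition ensures that $v\in[0,1]^n$. Heads of short edges do not move, and no object moves by $2\omega$ or more. We now compare $u$ and $v$ on the edges of $G$.

- A short edge keeps its length, and its order is reversed exactly when its coin says so.
- Let $\{b,c\}$ be an edge that is not short. If neither endpoint moves, nothing changes. Otherwise, say that $b$ is reflected about $a$. Then $c\neq a$, so $|u_c-u_a|\ge4\omega$. Both $u_b$ and $v_b$ are within $\omega$ of $u_a$, and $|v_c-u_c|<2\omega$. Hence $|v_c-v_b|>\omega$, and the order of $b,c$ is unchanged.

It follows that, on $G$, the linear order given by $v$ coincides with the tournament $\mathsf N$ given by $u$ and the coins.

It also follows that $u$ and $v$ have the same short edges in $G$. So $u$ is recovered from $v$ by the same reflections, and $\phi$ is injective. Partition the regular vectors according to their set of short edges. On each of these finitely many parts, $\phi$ is linear with determinant $\pm1$. Thus $\phi$ preserves volume.

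For every event $E$ determined by the edges of $G$, and for every value of the coins, we conclude that

$$\mathbb P(\mathsf N\in E\text{ and }u\text{ is regular})\le\mathbb P(\mathsf Y\in E).$$

Averaging over the coins and applying (7) proves the lemma. ∎

*Proof of Theorem 6.* (i) Fix a tree-like system. Independently for each entry, with probability $3\epsilon$, replace it by a uniform choice among its three values. Any fixed tree is then wrong on each entry independently, with probability at least $2\epsilon$. By Hoeffding's inequality and a union bound over trees, the new system is $\epsilon$-far with probability $1-o(1)$.

Run a tester with $q$ queries on both systems, using the same randomness. The two runs differ only if an entry queried on the original system was resampled, which has probability at most $3\epsilon q$. Hence $3\epsilon q\ge1/3-o(1)$.

(ii) Fix the randomness of a non-adaptive tester with $q$ queries. Its answers are determined by the tournament on a fixed graph with at most $6q$ edges. By Lemma 11, its acceptance probabilities on the systems of $\mathsf Y$ and $\mathsf N$ differ by at most $50(6q)^{3/2}\omega^2$. This remains true after averaging over its randomness. By Lemma 10, a correct tester makes the difference at least $1/3-o(1)$. Hence $q=\Omega(\omega^{-4/3})=\Omega(\epsilon^{-4/3})$.

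(iii) Every conflict in the system of $\mathsf N$ contains a directed triangle of $\mathsf N$. If objects with $u_a<u_b<u_c$ form such a triangle, then either $\{a,c\}$ is reversed or both $\{a,b\}$ and $\{b,c\}$ are. In both cases $u_c-u_a<2\omega$. Three given objects have a range below $2\omega$ with probability at most $3(2\omega)^2$.

An $(r+1)$-set contains at most ten triples, so the expected fraction of conflicts is at most $120\omega^2$. By Markov's inequality and Lemma 10, some outcome is $\epsilon$-far and has $\mathrm{conf}(\mathcal S)\le240\omega^2=O(\epsilon^2)$. ∎
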